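\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\Rz}{\mathbb{R}}
\newcommand{\haz}{\widehat}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Hv}{\mathsf{H}}

\begin{document}

\title[Equivalence of filtered and phase-field methods]{Asymptotic
equivalence of the filtered, phase-field, and combined approaches to
topology optimization}
\author{Claude}
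\date{Autonomous unpublished manuscript}

\keywords{Topology optimization, filter, phase field, perimeter,
microstructure, optimal profile}

\begin{abstract}
We compare the filtered, the phase-field, and the combined
filtered/phase-field method when all regularization lengths are small
and optimal designs develop microstructure. In antiplane shear, each
method is proved to be asymptotically equivalent, with sharp constant,
to perimeter penalization. The effective weight of the perimeter solves
a one-dimensional problem and is independent of domain and load. It
obeys a sum rule, which limits the robustness to be gained by blending.
In three-dimensional elasticity, we compare the methods up to
multiplicative constants.
\end{abstract}

\maketitle

\section{Introduction}

Topology optimization asks how a stiff material should be laid out in a
design domain $\Omega$ (bounded, connected, Lipschitz) in order to carry
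a given load at least cost. Until Section~\ref{sec:3d} the body is in
antiplane shear, so that $\Omega\subset\Rz^2$ and the displacement is
scalar. The body is clamped on a nonempty, relatively open set
$\Gamma_{\rm D}\subset\partial\Omega$. We let
\[
U=\{u\in H^1(\Omega): u=0 \text{ on }\Gamma_{\rm D}\},\qquad
\ell(u)=\int_\Omega fu\d x+\int_{\partial\Omega\setminus\Gamma_{\rm D}}gu\d\Gamma,
\]
with $f$ and $g$ square integrable. The stiffness is $c_0+\theta$, where
$c_0>0$ models the Ersatz material and $\theta:\Omega\to[0,1]$. The
{\it compliance} is
\[
\cC(\theta)=\max_{u\in U}\Big\{2\ell(u)-\int_\Omega(c_0+\theta)|\nabla u|^2\d x\Big\}
=\min_\sigma\int_\Omega\frac{|\sigma|^2}{c_0+\theta}\d x ,
\]
where the minimum is taken over the stresses in equilibrium with $\ell$.
Given a price $\lambda>0$ for the material, the unregularized problem is
\begin{equation}\label{eq:J0}
J_0=\inf_{E\subset\Omega}J(\chi_E),\qquad
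J(\theta)=\cC(\theta)+\lambda\int_\Omega\theta\d x .
\end{equation}
In general, this infimum is only approached by finer and finer laminates
\cite{Allaire,MT}.

Two standard remedies are the {\it filtered} (F) method
\cite{Bourdin,Bruns} and the {\it phase-field} (PF) method \cite{BC}.
Auricchio, Marino, Mazari, and Stefanelli \cite{AMMS} merged them into the
{\it combined} F/PF {\it method}. Its parameters are
\[
\pi=(\alpha,\eta,\gamma,r)\in[0,1]\times(0,\infty)\times[0,\infty)\times(0,\infty),
\qquad \beta=1-\alpha .
\]
A {\it design} $\phi:\Omega\to[0,1]$ determines a density $\rho$ and,
through the SIMP law with exponent $q>1$, a stiffness:
\[
\rho=\alpha\phi+\beta K\phi,\qquad \theta=\rho^q,\qquad
K\phi=\frac{k_r*(\phi\chi_\Omega)}{k_r*\chi_\Omega}.
\]
Here, $k$ is a bounded, radial, radially nonincreasing probability density
supported in the unit ball, and $k_r$ is its rescaling to radius $r$. We
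study the {\it excess}
\begin{equation}\label{eq:X}
\boxed{X(\pi)=\inf_\phi G_\pi(\phi)-J_0,\qquad
G_\pi(\phi)=\cC(\rho^q)+\lambda\int_\Omega\phi\d x+\alpha P_\gamma(\phi)}
\end{equation}
where
\[
P_\gamma(\phi)=\eta\int_\Omega\Big(\frac\gamma2|\nabla\phi|^2
+\frac1\gamma\phi^2(1-\phi)^2\Big)\d x,\qquad
P_0(\chi_E)=\frac{\sqrt2}{6}\,\eta\,\Per(E).
\]
These functionals are infinite outside $H^1(\Omega)$ and
$BV(\Omega;\{0,1\})$, respectively, and the term $\alpha P_\gamma$ is
dropped if $\alpha=0$. Differently from \cite{AMMS}, the volume is priced
instead of constrained, the load is independent of the design, and $P_0$
carries the constant $\int_0^1\sqrt2\,t(1-t)\d t$.

For $\alpha=0$ one obtains the F method and for $\alpha=1$ the PF method.
The case $\alpha=1$, $\gamma=0$ is {\it perimeter penalization} \cite{AmB},
whose excess we denote by
\[
X_\Per(t)=\inf_E\big\{J(\chi_E)+t\,\Per(E)\big\}-J_0 .
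\]

The computations in \cite{AMMS} indicate that the combined method reacts
less to $r$ than F, and less to $\gamma$ than PF. The analysis there
gives existence and continuity in the parameters for a fixed filter, but
does not compare the methods. This suggests the following question.
{\it Is the blend a different regularization from the pure methods, or can
filter radius, interface thickness, and perimeter weight be traded for one
another at a definite rate?}

We answer it for parameters
$\epsi\pi:=(\alpha,\epsi\eta,\epsi\gamma,\epsi r)$ with $\epsi\to0$. In
this regime all three lengths compete, and the number of features in an
optimal design is expected to diverge. We show that there is an {\it
effective perimeter weight} $\kappa(\pi)$, independent of domain, load,
and $c_0$, such that
\begin{equation}\label{eq:main}
\lim_{\epsi\to0}\frac{X(\epsi\pi)}{X_\Per(\epsi\kappa(\pi))}=1
\end{equation}
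whenever \eqref{eq:J0} has no solution of finite perimeter. The only
further assumption is that the displacement of the relaxed problem is
Lipschitz continuous. This holds, for instance, for every bounded load on
a fully clamped smooth or convex domain.

Let us compare \eqref{eq:main} with earlier work. For $\gamma\to0$ and
$\eta$ fixed, the PF method converges to perimeter penalization
\cite{Blank,BC,Modica}. In that limit the perimeter stays bounded and
there is a limiting set, which is not the case here. Scaling laws for
perimeter-penalized compliance under uniform loads are in \cite{KW,PW},
following \cite{KM}. Different regularizations of multiwell problems have
been compared up to multiplicative constants in \cite{Lorent,RTTZ}. Sharp
constants for diffuse interfaces in the presence of microstructure are known
in special geometries: in one dimension \cite{Muller}, for Ohta--Kawasaki
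droplets \cite{Muratov}, and for branching in a ferromagnetic slab
\cite{OV}. We are not aware of a comparison with sharp constant for general
domains and loads, where the microstructure and even the order of the excess
are unknown. The notion of equivalence is in the spirit of \cite{BT}. The
observation that a filter attaches a cost to interfaces appears in
\cite{Wallin}, and the reduction of nonlocal transition energies to one
dimension by rearrangement is due to \cite{AlB}.

We begin by defining $\kappa$ and computing it in the pure cases
(Theorem~\ref{thm:kappa}). Its sensitivities
$S_r=\partial\log\kappa/\partial\log r$ and
$S_\gamma=\partial\log\kappa/\partial\log\gamma$ satisfy, wherever they
exist,
\begin{equation}\label{eq:sum}
0\le S_r\le1,\qquad 1-2\Lambda\le S_r+2S_\gamma\le1,\qquad
\Lambda=\frac{\alpha\eta}{4\min\{1,q-1\}\lambda\gamma}.
\end{equation}
If the double well is weak, that is, $\Lambda\ll1$, the F method has
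$(S_r,S_\gamma)=(1,0)$, the PF method is close to $(0,1/2)$, and the blend
lies close to the segment between these points. This agrees with the
observations in \cite{AMMS}. It also shows that the blend redistributes the
sensitivity without removing it, for
$\max\{S_r,S_\gamma\}\ge(1-2\Lambda)/3$.

Section~\ref{sec:local} contains the main construction, which rebuilds a
design on one square with the profile of another method. By combining it
with a pigeonhole argument over scales, we prove that every design can be
converted to any method of no larger weight, at a small relative change of
the excess (Theorem~\ref{thm:transfer}). Formula \eqref{eq:main} follows,
and two methods turn out to be equivalent if and only if their weights
coincide (Corollary~\ref{cor}). In that case, optimal designs of one are
$L^1$-close to asymptotically optimal designs of the other. We do not claim
that exact minimizers have the same topology.

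Finally, Theorem~\ref{thm:3d} deals with three-dimensional elasticity.
There we obtain the comparison only up to multiplicative constants, and the
sharp constant is left open.

\section{Effective perimeter weight}\label{sec:kappa}

The SIMP law acts as a potential $V(t)=t-t^q$ on the density. Indeed,
\begin{equation}\label{eq:split}
G_\pi(\phi)=J(\theta)+\cI(\Omega)+\lambda\int_\Omega(\phi-\rho)\d x,\qquad
\Big|\int_\Omega(\phi-\rho)\d x\Big|\le Cr,
\end{equation}
where $\cI$ is the {\it interfacial energy}, namely the measure obtained by
localizing $\lambda\int V(\rho)\d x+\alpha P_\gamma(\phi)$. Note that $V$ is
concave and that $\min\{1,q-1\}\,t(1-t)\le V(t)\le q\,t(1-t)$.

A {\it profile} is a function $p:\Rz\to[0,1]$ which equals $0$ near
$-\infty$ and $1$ near $+\infty$. Let $\bar k$ be the one-dimensional
marginal of $k$, let $\Hv=\chi_{(0,\infty)}$, and define
\[
\kappa(\pi)=\inf_p e_\pi(p),\qquad
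e_\pi(p)=\lambda\int_\Rz V(\alpha p+\beta\,\bar k_r*p)\d s+\alpha P_\gamma(p).
\]

\begin{theorem}[Effective weight]\label{thm:kappa}
One has $\kappa(\epsi\pi)=\epsi\kappa(\pi)>0$, and the infimum can be
restricted to nondecreasing profiles. If $\alpha\gamma=0$, the profile
$\Hv$ is optimal. Moreover,
\begin{align}
\kappa(\pi)&=\frac{\sqrt2}{6}\alpha\eta
+\lambda r\int_\Rz V(\alpha\Hv+\beta\,\bar k*\Hv)\d s
&&\text{if }\alpha\gamma=0,\label{eq:k1}\\
\kappa(\pi)&=\int_0^1\sqrt{2\eta^2t^2(1-t)^2+2\lambda\eta\gamma V(t)}\d t
&&\text{if }\alpha=1.\label{eq:k2}
\end{align}
For fixed $\alpha$ and $\eta$, for $\gamma>0$, and for all $t\ge1$,
\begin{equation}\label{eq:k3}
1\le\frac{\kappa(\gamma,tr)}{\kappa(\gamma,r)}\le t,\qquad
t^{1-2\Lambda}\le\frac{\kappa(t^2\gamma,tr)}{\kappa(\gamma,r)}\le t .
\end{equation}
\end{theorem}

We shall use twice the following fact. Let $v_z$ be a measurable family of
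$[0,1]$-valued functions on a bounded interval, $v_z^*$ their nondecreasing
rearrangements, and $\mathsf m$ a probability measure. Then
$\int v_z\d\mathsf m(z)$ is majorized by $\int v_z^*\d\mathsf m(z)$ in the
sense of Hardy, Littlewood, and P\'olya \cite{HLP}. Hence,
\begin{equation}\label{eq:HLP}
\int V\Big(\int v_z\d\mathsf m(z)\Big)\ge\int V\Big(\int v_z^*\d\mathsf m(z)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Homogeneity follows by scaling. Monotone rearrangement does not increase
$P_\gamma$. It does not increase the first term of $e_\pi$ either, by
\eqref{eq:HLP} applied to $v_z=p(\cdot-z)$ on a large interval.

Let $p$ be nondecreasing. On an atomless probability space, take
independent random variables $Z_0$ and $Z$ with laws $Dp$ and
$\alpha\delta_0+\beta\bar k$. Then $\alpha p+\beta\bar k_r*p$ is the
distribution function of $Z_0+rZ$. Integration by parts and the
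Hardy--Littlewood inequality give
\[
\int_\Rz V(\alpha p+\beta\bar k_r*p)\d s=\sup_{Z'}\mathbb E\big[(Z_0+rZ)Z'\big],
\]
where $Z'$ ranges over the variables distributed as $-V'$ on $(0,1)$. The
right-hand side is convex and even in $r$, hence nondecreasing for $r>0$.
This proves the first inequality in \eqref{eq:k3}. Since $\mathbb EZ'=0$,
taking $Z'$ independent of $Z_0$ shows that the integral is smallest for
$p=\Hv$. As $P_\gamma(p)\ge\sqrt2\eta/6$, we obtain \eqref{eq:k1} and
$\kappa>0$. Formula \eqref{eq:k2} is the Modica--Mortola formula
\cite{Modica}.

After the substitution $s\mapsto rs$, the energy takes the form
\[
\lambda r\,e_1(p)+\frac{\alpha\eta\gamma}{r}e_2(p)+\frac{\alpha\eta r}{\gamma}e_3(p),
\]
with $e_i\ge0$ independent of $\gamma$ and $r$. This gives both upper
bounds in \eqref{eq:k3}. By Jensen's inequality, $e_1(p)\ge\int V(p)$, so
that the third term is at most $\Lambda$ times the first. Passing to
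$(t^2\gamma,tr)$ therefore multiplies the sum by at least
$t(1+\Lambda t^{-2})/(1+\Lambda)\ge t^{1-2\Lambda}$.
\end{proof}

Differentiating \eqref{eq:k3} at $t=1$ gives \eqref{eq:sum}. If
$0<\alpha<1$, then $\kappa$ has a positive limit as $r\to0$ and $\kappa/r$
has a positive limit as $r\to\infty$. Hence, the first ratio in
\eqref{eq:k3} takes every value in $(1,t)$.

We close the section with two local properties of $\cI$. Here and in
Section~\ref{sec:local} we work away from the boundary, so that
$K\phi=k_r*\phi$. Constants $C$ may depend on the data and on the parameters
of the methods, but not on the design.

\begin{lemma}[Coercivity]\label{lem:coer}
In any dimension, there is a function $\psi$ with values in $[0,1]$ such that
\begin{equation}\label{eq:psi}
|D\psi|+\big(\psi(1-\psi)+|\theta-\psi|+|\rho-\psi|\big)\d x\le C\,\cI
\end{equation}
as measures. For every ball $B_t(x)$ with $t\ge1$ there is $b\in\{0,1\}$ with
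\begin{equation}\label{eq:poin}
\int_{B_t(x)}\big(|\phi-b|+|\psi-b|+|\theta-b|\big)\le Ct\,\cI(B_{t+r}(x)).
\end{equation}
\end{lemma}

\begin{proof}
If $\alpha>0$, let $\psi=3\phi^2-2\phi^3$. Then $|D\psi|\le C\cI$, by Young's
inequality if $\gamma>0$ and trivially if $\gamma=0$. From
$\rho\ge\alpha\phi$ and $1-\rho\ge\alpha(1-\phi)$ we get
$\phi(1-\phi)+|\rho-\phi|\le C\rho(1-\rho)$, and \eqref{eq:psi} follows. If
$\alpha=0$, let $\psi=3\rho^2-2\rho^3$. As $k\in BV$, the density $\rho$ is
Lipschitz continuous and $|\nabla\psi|\le C\rho(1-\rho)$. This again gives
\eqref{eq:psi}.

Let $\bar\psi$ be the mean of $\psi$ on $B=B_{t+r}(x)$ and let $b$ be the
integer nearest to it. The Poincar\'e inequality and
$|B|\bar\psi(1-\bar\psi)\le\int_B\psi(1-\psi)+\int_B|\psi-\bar\psi|$ give
$\int_B|\psi-b|\le Ct\,\cI(B)$. We conclude by \eqref{eq:psi} and by
$\int_{B_t(x)}|\phi-b|\le\int_B|\rho-b|$.
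\end{proof}

\begin{lemma}[Sharp lower bound]\label{lem:lower}
Let $P\subset\Rz^2$ be a square of side $S\ge C$, with one side parallel to
the unit vector $\nu$. Then
\[
\kappa(\pi)\,D_\nu\psi(P)\le\cI(P)+C\,\cI(\{\dist(\cdot,\partial P)<C\}).
\]
\end{lemma}

\begin{proof}
Consider first a function $p:\Rz\to[0,1]$, with one-dimensional energy
measure $\cI_p$. We claim that
\begin{equation}\label{eq:1d}
\kappa\Big(\int_S^{S+1}p-\int_{-1}^0p\Big)\le\cI_p((0,S))+CE,
\end{equation}
where $E$ is the energy within distance $3+4r$ of $\{0,S\}$. By
\eqref{eq:poin}, within distance $2+2r$ of $0$ and of $S$ the function $p$ is
$CE$-close in $L^1$ to constants $b_0,b_1\in\{0,1\}$. Unless
$(b_0,b_1)=(0,1)$, the left-hand side of \eqref{eq:1d} is at most $CE$. In
the remaining case, we turn $p$ into a profile by linear cutoffs in $(-1,0)$
and $(S,S+1)$. If $\gamma=0$, we cut sharply instead, at points of these
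intervals where $|p-b_i|\le CE$. Both potentials are bounded by a multiple
of the distance from $b_i$. Hence, the profile has energy at most
$\cI_p((0,S))+CE$, and \eqref{eq:1d} follows.

Let now $P=(0,S)^2$ in coordinates $(s,y)$, with $s$ along $\nu$. Let
$t\mapsto p_t(s)$ be the nondecreasing rearrangement of $\phi(s,\cdot)$ on
$(0,S)$. Extend $\phi$ from $\{0<y<S\}$ by repeated even reflections, and
call $\rho^{\rm e}$ the corresponding density. Then $\rho^{\rm e}=\rho$ for
$r<y<S-r$. Since $k$ is radially nonincreasing, $\rho^{\rm e}\le2\rho$ and
$1-\rho^{\rm e}\le2(1-\rho)$ for $0<y<S$, whence $V(\rho^{\rm e})\le CV(\rho)$.
By \eqref{eq:HLP} on one period,
\[
\int_0^SV(\rho^{\rm e}(s,y))\d y\ge\int_0^SV\big((\alpha p_t+\beta\bar k_r*p_t)(s)\big)\d t .
\]
Rearrangement preserves the double-well term. Being a contraction in $L^1$
and in $L^2$, it does not increase the norms of the difference quotients in
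$s$. Hence, for every open interval $A$,
\[
\int_0^S\cI_{p_t}(A)\d t\le\cI(A\times(0,S))+C\,\cI\big(A\times((0,r)\cup(S-r,S))\big).
\]
We now apply \eqref{eq:1d} to $p_t$ and integrate in $t$. On the left-hand
side we obtain $\kappa$ times the difference of the integrals of $\phi$ over
$(S,S+1)\times(0,S)$ and $(-1,0)\times(0,S)$. By \eqref{eq:poin} on unit
balls, $\phi$ can be replaced by $\psi$ with an admissible error. The
resulting difference deviates from $D_\nu\psi(P)$ by at most
$|D\psi|(\{\dist(\cdot,\partial P)<2\})$.
\end{proof}

\section{Local replacement}\label{sec:local}

In this section we convert a design for $\pi$ into a design for a second set
of parameters $\haz\pi$, on a single large square. Quantities referring to
the second method carry a hat. Fix $M\ge1$, $\delta_1\in(0,1)$, and a
nondecreasing profile $p$ with $e_{\haz\pi}(p)<\infty$. If
$\haz\alpha\haz\gamma=0$, we take a step function. If $\haz\gamma=0$, we
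provisionally read $P_0(\haz\phi)$ as $\sqrt2\,\haz\eta\,|D\haz\phi|/6$ also
for nonbinary $\haz\phi$. Constants $C_*$ may additionally depend on $M$ and
$p$. Constants $C_w\ge1$ may further depend on $\delta_1$ and on the length
$w$ below. None of them depends on the size of the square.

Let $Q$ be a square of side $R$, partitioned into squares $Q'$ of side $w$.
We let $L=w^2$ and $H=w^6$, assume $R\ge100H$, and set
\[
Q_j=\{x\in Q:\dist(x,\partial Q)>jH\},\qquad
\Sigma=\{x\in\Rz^2:\dist(x,\partial Q)<30H\}.
\]
Let $\zeta$ be a cutoff with $\zeta=1$ on $Q_{11}$, $\zeta=0$ outside
$Q_{10}$, and $|\nabla\zeta|\le1/H$. We write $\omega_t$ for a standard radial
mollifier of radius $t$, and $\phi^0=\psi*\omega_1$.

Besides the design $\phi$, we are given a divergence-free
$\sigma\in L^2(Q;\Rz^2)$, a vector $\xi$, and a unit vector $\nu\perp\xi$.
Define
\begin{gather*}
\tau=\sigma-(c_0+\theta)\xi,\qquad \cE=\cI+\chi_Q|\tau|^2\d x,\\
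\cD=\sum_{Q'}\Big(|Q'|\Big|\fint_{Q'}\tau\Big|^2+\big(D_\nu\psi(Q')\big)_-\Big)+\frac{\cE(Q)}{w},\\
\cR=C_*\big(\delta_1^2\,\cE(Q)+\delta_1^{-2}\cD\big)+C_w\,\cE(\Sigma).
\end{gather*}
The defect $\cD$ is small if, seen from the scale $w$, the stress is that of
a laminate and the design is monotone in the direction $\nu$. Nothing is
required below that scale.

\begin{proposition}[Local replacement]\label{prop}
Let $1/M\le|\xi|\le M$ and $w\ge C_*$. There are a design $\haz\phi$ and a
divergence-free $\haz\sigma$, equal to $\phi^0$ and $\sigma$ outside
$Q_{10}$, such that
\begin{gather}
\haz\cI(Q_{12})\le\frac{e_{\haz\pi}(p)}{\kappa(\pi)}\,\cI(Q)+\cR,\qquad
\haz\cI(Q\setminus Q_{12})\le\cR,\label{eq:p1}\\
\int_Q|\haz\sigma-(c_0+\haz\theta)\xi|^2\le\cR,\qquad
\int_Q|\haz\phi-\phi|\le C_w\,\cE(Q\cup\Sigma).\label{eq:p2}
\end{gather}
Moreover, $|\int_Q(\haz\theta-\theta)-\Delta|\le\cR$ for a number $\Delta$ with
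\begin{equation}\label{eq:p3}
\Delta^2\le|Q|\,\cR,\qquad
-\delta_1\int_Q(1-\theta)\le\Delta\le\delta_1\int_Q\theta .
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1: Smoothing.} We use coordinates $(s,y)$ with $e_s=\nu$ and
$e_y=\xi/|\xi|$, and write
$\sigma=c_0\xi+|\xi|(-\partial_y\Psi,\partial_s\Psi)$. Then
$\nabla\Psi-\theta e_s$ is a fixed rotation of $\tau/|\xi|$. On $Q_1$ define
\[
\theta_1=\theta*\omega_L,\qquad\Psi_1=\Psi*\omega_L,\qquad
\tau_1=\nabla\Psi_1-\theta_1e_s .
\]
If a measure $z$ has zero mass on each $Q'$, then
$|z*\omega_L|(x)\le CwL^{-3}|z|(B_{3L}(x))$. We apply this to $\tau$ and to
$D_s\psi$, after subtracting their means on the squares $Q'$. Since
$\nabla\theta_1=D\psi*\omega_L+(\theta-\psi)*\nabla\omega_L$,
Lemma~\ref{lem:coer} gives
\begin{equation}\label{eq:s1}
\begin{gathered}
\int_{Q_1}\big(|\tau_1|^2+(\partial_s\theta_1)_-\big)\le C_*\cD,\\
\int_{Q_1}\Big(|\nabla\theta_1|+\frac{\theta_1(1-\theta_1)}{L}\Big)\le C\,\cI(Q).
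\end{gathered}
\end{equation}
For the last term we used that
$\theta_1(1-\theta_1)(x)\le CL^{-1}\cI(B_{2L}(x))$, by \eqref{eq:poin}.

{\it Step 2: Cell averages.} By averaging over $s_0$, we choose nodes
$s_j=s_0+jH$ such that
\begin{equation}\label{eq:nodes}
H\sum_j\int_{Q_1\cap\{s=s_j\}}|\tau_1|^2\d y\le\int_{Q_1}|\tau_1|^2 .
\end{equation}
A {\it cell} is a segment $(s_j,s_{j+1})\times\{y\}$, and
$\langle v\rangle(x)$ is the mean of $v$ on the cell containing $x$. Let
\[
\mu=\langle\theta_1\rangle,\qquad n=\langle\partial_s\Psi_1\rangle,\qquad
m(s,y)=\fint_{y-H}^{y+H}\mu(s,y')\d y' .
\]
Then $|n-\mu|\le\langle|\tau_1|\rangle$. Moreover, $H\partial_yn$ is the
difference of the values of $\partial_y\Psi_1=\tau_1\cdot e_y$ at the two ends
of the cell, which is controlled by \eqref{eq:nodes}. Comparing $\mu$ with
$n$, we find $\int_{Q_4}|\mu(\cdot+te_y)-\mu|^2\le C_*\cD$ for $|t|\le H$.
Consequently,
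\begin{equation}\label{eq:s2}
\int_{Q_5}\big(|m-\mu|^2+|m-n|^2+H^2|\partial_ym|^2+H^2|\partial_yn|^2\big)\le C_*\cD .
\end{equation}

Let $t_0=\delta_1H^{-1/2}$. Let $T$ be the continuous function which equals
$0$ on $[0,t_0]$, the identity on $[2t_0,1-2t_0]$, and $1$ on $[1-t_0,1]$, and
which is affine in between. On every cell,
\[
H|T(\mu)-\mu|^2\le\min\big\{\delta_1^2,\ H^{1/2}\dist(\mu,\{0,1\})\big\}.
\]
If the oscillation of $\theta_1$ on the cell is at least $1/4$, this is at
most $4\delta_1^2\int|\partial_s\theta_1|\d s$. Otherwise, $\theta_1\le3/4$ or
$\theta_1\ge1/4$ on the whole cell, and it is at most
$4H^{-1/2}\int\theta_1(1-\theta_1)\d s$. As $T-{\rm id}$ is $1$-Lipschitz and
$LH^{-1/2}=1/w$, we deduce from \eqref{eq:s1} and \eqref{eq:s2} that
\begin{equation}\label{eq:s3}
\int_{Q_5}|T(m)-m|^2\le C_*\big(\delta_1^2\,\cE(Q)+\cD\big).
\end{equation}

{\it Step 3: A sharp laminate.} In each cell we place the solid at the right
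end. That is, we let $\chi$ be the characteristic function of the set
\[
\bigcup_j\{z_j(y)<s<s_{j+1}\},\qquad z_j(y)=s_{j+1}-H\,T(m),
\]
where $m$ is evaluated on $(s_j,s_{j+1})\times\{y\}$. We claim that
\begin{equation}\label{eq:s4}
(D_s\chi)_-(Q_6)+|D_y\chi|(Q_6)\le C_*\delta_1^{-2}\cD .
\end{equation}
A downward jump can only occur at a node $(s_j,y)$. It requires $m^->t_0$ and
$1-m^+>t_0$, where the signs refer to the cells on the left and on the right.
Suppose that the integral of $(\partial_s\theta_1)_-$ over these two cells is
less than $1/4$. If $\theta_1(s_j,y)\le1/2$, then $\theta_1\le3/4$ on the left
cell. Otherwise, $\theta_1\ge1/4$ on the right cell. In both cases,
$H\min\{\mu^-,1-\mu^+\}\le4\int\theta_1(1-\theta_1)\d s$. At every downward
jump we therefore have
\[
1\le\int_{s_j-H}^{s_j+H}\Big(4(\partial_s\theta_1)_-
+\frac{8\,\theta_1(1-\theta_1)}{Ht_0}+\frac{4|m-\mu|^2}{Ht_0^2}\Big)\d s .
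\]
We sum over the jumps and integrate in $y$. Since $Ht_0=\delta_1wL$ and
$Ht_0^2=\delta_1^2$, estimates \eqref{eq:s1} and \eqref{eq:s2} bound the first
term in \eqref{eq:s4}. Next, \eqref{eq:poin} gives
$\int_{Q_5}m(1-m)\le CH\cI(Q)$, so that $Q_5\cap\{t_0<m<1-t_0\}$ has area at
most $CH^{3/2}\cI(Q)/\delta_1$. By the Cauchy--Schwarz inequality,
\[
|D_y\chi|(Q_6)\le\int_{Q_5}|\partial_yT(m)|
\le C_*\Big(\frac{\cI(Q)}{\delta_1H^{1/2}}\Big)^{1/2}\cD^{1/2},
\]
which completes the proof of \eqref{eq:s4}.

Define $\Psi_2$ by $\Psi_2=\Psi_1$ on the lines $\{s=s_j\}$ and
$\partial_s\Psi_2=\chi+n-T(m)$. These conditions are compatible, since
$\langle\chi\rangle=T(m)$. On a cell we have
\[
|\partial_y\Psi_2|\le|\tau_1(s_j,y)|+CH\big(|\partial_ym|+|\partial_yn|\big).
\]
Hence, \eqref{eq:nodes}--\eqref{eq:s3} give
\begin{equation}\label{eq:s5}
\int_{Q_6}|\nabla\Psi_2-\chi e_s|^2\le C_*\big(\delta_1^2\,\cE(Q)+\cD\big).
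\end{equation}

{\it Step 4: Insertion of the profile.} The function
$\Theta=(\haz\alpha p+\haz\beta\,\bar k_{\haz r}*p)^q$ is a nondecreasing
profile. We translate $p$ so that $\int_\Rz(\Theta-\Hv)=0$. Writing $\star$ for
the convolution in $s$ alone, let
\[
\phi_Q=\chi\star Dp,\qquad \Psi_Q=\Psi_2\star D\Theta,
\]
and let $\theta_Q$ be the stiffness of $\phi_Q$ for the parameters $\haz\pi$.

Fix $y$ and consider for a moment the one-dimensional filter. At points
farther than $C_*$ from all downward jumps, $\chi(\cdot,y)$ is locally constant
or a single upward step. There, the stiffness of $\phi_Q(\cdot,y)$ equals
$\chi\star D\Theta$, and each upward jump contributes at most $e_{\haz\pi}(p)$
to the energy. The neighborhood of a downward jump is affected by at most
three jumps, so that it contributes at most $C_*$.

The two-dimensional and the one-dimensional filter of $\phi_Q$ differ in
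$L^1(Q_7)$ by at most $\haz r\,|D_y\chi|(Q_6)$. If $\haz\gamma=0$, the
derivative in $y$ costs at most $C|D_y\chi|(Q_6)$. If
$\haz\alpha\haz\gamma>0$, we have
$\partial_y\phi_Q=-\sum_jp'(s-z_j)z_j'$, with at most two nonzero terms at each
point. Thus $\int_{Q_7}|\partial_y\phi_Q|^2\le C_*H\int_{Q_5}|\partial_ym|^2$.
In view of \eqref{eq:s2} and \eqref{eq:s4}, the interfacial energy of $\phi_Q$
in $Q_{12}$ is at most
\begin{equation}\label{eq:s6}
e_{\haz\pi}(p)\int\zeta\d D_s\chi+C_*\delta_1^{-2}\cD .
\end{equation}
Using also \eqref{eq:s5}, we obtain
\begin{equation}\label{eq:s7}
\int_{Q_7}\big(|\theta_Q-\chi\star D\Theta|+|\nabla\Psi_Q-\theta_Qe_s|^2\big)
\le C_*\big(\delta_1^2\,\cE(Q)+\delta_1^{-2}\cD\big).
\end{equation}

{\it Step 5: Gluing.} Let $\haz\phi=\zeta\phi_Q+(1-\zeta)\phi^0$, and let
$\haz\sigma$ be the stress associated with
$\haz\Psi=\zeta\Psi_Q+(1-\zeta)\Psi$. Take $x\in Q$ and write
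$B_j=B_{jH}(x)$ and $E=\cE(B_9)$. Let $b$ be given by \eqref{eq:poin} on $B_8$.
We claim that
\begin{multline}\label{eq:s8}
\haz\cI(B_1)+\int_{B_1}\big(|\haz\phi-b|+|\haz\theta-b|\big)\\
+\int_{B_2\cap Q_8}\big(|\chi-b|+|\theta_Q-b|+|\Psi_Q-\Psi|^2\big)\le C_wE .
\end{multline}
Indeed, $\nabla\phi^0$ is bounded and
$\int_{B_3}(|\phi^0-b|+|\nabla\phi^0|)\le C_wE$. In addition,
$|m-b|\le C_wE$ at every point of $B_3\cap Q_5$. If this bound is less than
$t_0$, then $\chi=\phi_Q=\theta_Q=b$ on $B_2\cap Q_7$. Otherwise, $E\ge1/C_w$,
and all terms concerning the design are at most $C_w$, because
$|\partial_ym|\le1/H$. It remains to consider the stream functions. As
$|\nabla\Psi-be_s|\le M|\tau|+|\theta-b|$, there is an affine function
$\Psi_b=bs+{\rm const}$ with $\int_{B_8\cap Q}|\Psi-\Psi_b|^2\le C_wE$. The
quantities $|\Psi_1-\Psi_b|^2$ and $|n-b|^2$ are then bounded pointwise by
$C_wE$ on $B_4\cap Q_4$. By the above alternative, the same holds for
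$|\Psi_2-\Psi_b|^2$ on $B_3\cap Q_5$. Since $\Psi_b\star D\Theta=\Psi_b$, the
claim follows.

{\it Step 6: Conclusion.} We sum \eqref{eq:s8} and \eqref{eq:poin} over
coverings with bounded overlap. Covering $Q$ gives the second inequality in
\eqref{eq:p2}. Covering $Q\setminus Q_{12}$ gives the second inequality in
\eqref{eq:p1} and, together with \eqref{eq:s7}, the first one in
\eqref{eq:p2}. It also gives
\[
\int\zeta\d D_s\chi-\int\zeta\d D_s\psi=\int(\psi-\chi)\,\partial_s\zeta\le C_w\cE(\Sigma).
\]
Take a grid of squares $P$ of side $H$, aligned with $\nu$. By averaging over
its translations, we may assume that the part of $Q$ within distance $C$ of
its lines has $\cI$-measure at most $C\cI(Q)/H$. Summing
Lemma~\ref{lem:lower} over $P\subset Q_{11}$, we get
\[
\kappa(\pi)\int\zeta\d D_s\psi\le(1+C/H)\,\cI(Q)+C\,\cI(\Sigma).
\]
With \eqref{eq:s6}, this proves the first inequality in \eqref{eq:p1}.

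Finally, let $\Delta=\int\zeta\,(T(m)-m)$. The bounds \eqref{eq:p3} follow
from \eqref{eq:s3} and from $-2t_0(1-m)\le T(m)-m\le2t_0m$. By \eqref{eq:s7}
and \eqref{eq:s8}, up to an error $\cR$ the quantity
$\int_Q(\haz\theta-\theta)-\Delta$ equals
\[
\int\zeta\big[(\chi\star D\Theta-\chi)+(\chi-\langle\chi\rangle)+(m-\theta)\big].
\]
These three differences are produced by convolutions with centered
probability measures and by cell averages. Each of them is therefore the
divergence of a field which depends linearly on $\chi$ or $\theta$ and
vanishes for constant data. For example, the first one is
$\partial_s(\chi\star(\Theta-\Hv))$. The range of the dependence is at most $H$
for $\chi$ and $3H$ for $\theta$. We integrate by parts and subtract the local
constant $b$ on the support of $\nabla\zeta$. By \eqref{eq:poin} and
\eqref{eq:s8}, the integral is at most $C_w\cE(\Sigma)$ in absolute value.
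\end{proof}

\section{Asymptotic equivalence}\label{sec:equiv}

We now turn to the global problem. The displacement of the relaxed problem is
the unique solution $u_0$ of
\begin{equation}\label{eq:dual}
J_*=\max_{u\in U}\Big\{2\ell(u)-\int_\Omega\big(c_0|\nabla u|^2+(|\nabla u|^2-\lambda)_+\big)\d x\Big\},
\end{equation}
see \cite{Allaire,MT}. We assume that
\begin{equation}\label{eq:H}
\xi_0:=\nabla u_0\in L^\infty(\Omega;\Rz^2).
\end{equation}

\begin{theorem}[Transfer of designs]\label{thm:transfer}
Assume \eqref{eq:H} and $\kappa(\haz\pi)\le\kappa(\pi)$. For every $\delta>0$
there is a constant $C_\delta$ with the following property. For all
$\epsi\in(0,1)$ and all designs $\phi$, there is a design $\haz\phi$ such that
\begin{gather*}
G_{\epsi\haz\pi}(\haz\phi)-J_0\le(1+\delta)\big(G_{\epsi\pi}(\phi)-J_0\big)+C_\delta\,\epsi,\\
\|\haz\phi-\phi\|_{L^1(\Omega)}\le C_\delta\big(|G_{\epsi\pi}(\phi)-J_0|+\epsi\big).
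\end{gather*}
\end{theorem}

We first gather some facts on $u_0$. Let $a=|\xi_0|^2$. The optimality
condition for \eqref{eq:dual} provides $\theta_0:\Omega\to[0,1]$, equal to $1$
on $\{a>\lambda\}$ and to $0$ on $\{a<\lambda\}$, such that
$\sigma_0=(c_0+\theta_0)\xi_0$ is in equilibrium. If $u$ is the displacement
for an arbitrary stiffness $c=c_0+\theta$, expanding the square gives
\begin{equation}\label{eq:id}
J(\theta)-J_*=\int_\Omega\big(c|\nabla u-\xi_0|^2+(\lambda-a)_+\theta+(a-\lambda)_+(1-\theta)\big)\d x .
\end{equation}
The next lemma uses standard arguments from \cite{CE,MT,Savare}. See also
\cite{Casado} for the regularity of $u_0$.

\begin{lemma}[Relaxed state]\label{lem:u0}
{\rm(i)} Condition \eqref{eq:H} holds if $\Gamma_{\rm D}=\partial\Omega$, $f$ is
bounded, and $\Omega$ satisfies a uniform exterior ball condition.

{\rm(ii)} Under \eqref{eq:H}, one has $J_0=J_*$ and $X_\Per(t)\le Ct^{1/7}$ for
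$t\le1$. Moreover,
\begin{equation}\label{eq:besov}
\int_{\Omega\cap(\Omega-z)}|\xi_0(x+z)-\xi_0(x)|^2\d x\le C|z|\qquad\forall z\in\Rz^2 .
\end{equation}
\end{lemma}

\begin{proof}
(i) Around an exterior ball, take a radial function $v$ which vanishes on its
boundary and satisfies $v'>\sqrt\lambda$ and
$-(c_0+1)\Delta v\ge\|f\|_\infty$ in $\Omega$. By comparison, $|u_0|\le v$, and
hence $|u_0|\le C\dist(\cdot,\partial\Omega)$. Caccioppoli's inequality then
bounds the mean of $|\xi_0|^2$ on $B_t(x)$, for $2t=\dist(x,\partial\Omega)$.
Let $A_j$ be the mean and $o_j$ the root-mean-square oscillation of $\xi_0$ on
$B_{\varrho^jt}(x)$. We have
$(c_0+1)\Delta u_0=\nabla\cdot((1-\theta_0)\xi_0)-f$, and $(1-\theta_0)\xi_0$
vanishes where $|\xi_0|>\sqrt\lambda$. For a small fixed $\varrho$, comparison
with harmonic functions and Chebyshev's inequality give
\[
o_{j+1}\le\frac{o_j}4+C\min\Big\{1,\frac{o_j}{(|A_j|-\sqrt\lambda)_+}\Big\}+C\varrho^j .
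\]
Thus $o_j$ is bounded, and $o_{j+1}\le o_j/2+C\varrho^j$ as long as $|A_j|$
exceeds a fixed constant. Since $|A_{j+1}-A_j|\le Co_j$, the means $A_j$ are
uniformly bounded.

(ii) In \eqref{eq:dual}, use the competitor $u_0+\zeta(u_0(\cdot+z)-u_0)$, where
$\zeta$ passes from $0$ to $1$ between the distances $|z|$ and $2|z|$ from
$\partial\Omega$. Its gradient is bounded, so that its value differs from $J_*$
by at most $C|z|$. Uniform concavity gives \eqref{eq:besov}.

Extend $\theta_0$ and $\sigma_0$ by zero and let $\theta_l$, $\sigma_l$ be their
convolutions with $\omega_l$. By \eqref{eq:besov},
$\|\sigma_l-(c_0+\theta_l)\xi_0\|_{L^2(\Omega)}^2\le Cl$. Take $v\in U$, extended
to $H^1(\Rz^2)$, and test the equilibrium of $\sigma_0$ with $v*\omega_l-v$, cut
off in a boundary layer of width $l$. As $\sigma_0$ is bounded, we find
$|\int_\Omega(\sigma_l-\sigma_0)\cdot\nabla v|\le C\sqrt l\,\|\nabla v\|_{L^2(\Omega)}$.

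On each square of side $l^2$ of a grid contained in $\Omega$, let $E$ be a
laminate of period $l^3$. We take its layers parallel to the mean of $\xi_0$ and
its volume fraction equal to the mean of $\theta_l$. With $\xi_0$ and
$\theta_l$ replaced by these means, $(\chi_E-\theta_l)\xi_0$ is the rotated
gradient of a function of size $Cl^3$. We cut this function off within
distance $l^3$ of the sides of the square. It follows that
$(\chi_E-\theta_l)\xi_0$ is $C\sqrt l$-close in $L^2(\Omega)$ to a compactly
supported, divergence-free field. Altogether,
\[
\Big|\int_\Omega(\chi_E-\theta_0)\,\xi_0\cdot\nabla v\Big|\le C\sqrt l\,\|\nabla v\|_{L^2(\Omega)}
\qquad\forall v\in U .
\]
For $\theta=\chi_E$, the first term in \eqref{eq:id} is hence at most $Cl$. The
other two add up to $\int(\lambda-a)(\chi_E-\theta_0)$, which is at most
$C\sqrt l$ by \eqref{eq:besov}. Thus $J_0=J_*$. As $\Per(E)\le Cl^{-3}$, the
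choice $l=t^{2/7}$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
We dilate the domain to $\Omega/\epsi$, keeping the names and the values of
designs, strains, and stresses. The parameters become $\pi$ and $\haz\pi$, and
all energies are multiplied by $\epsi^{-2}$. Let $\phi$ have finite energy, let
$\sigma=c\nabla u$ be its stress, and let $\cF$ be the sum of $\cI$ and of the
measure whose density is the integrand in \eqref{eq:id}. Its total mass is
\[
Y=J(\theta)-J_0+\cI(\Omega/\epsi).
\]

By Theorem~\ref{thm:kappa}, there is a profile $p$ as in
Section~\ref{sec:local} with $e_{\haz\pi}(p)\le(1+\delta/2)\kappa(\pi)$. We then
choose, in this order, a large $M$, a small $\delta_1$, a large integer $N$, and
rapidly increasing integers $R_0,\dots,R_N$, each dividing the next. We write
$A\preceq B$ for $A\le B+C_\delta/\epsi$, where $C_\delta$ may depend on all these
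choices, but not on $\epsi$ or $\phi$. By \eqref{eq:split}, it suffices to find
$\haz\phi$ with
\begin{equation}\label{eq:goal}
\haz Y\preceq\big(1+\delta/2+CM^{-2}+C_*\delta_1\big)Y,\qquad
\|\haz\phi-\phi\|_{L^1}\preceq C_\delta Y .
\end{equation}

{\it Choice of the scale.} Consider the nested grids $z+R_k\mathbb Z^2$, for
$k=0,\dots,N$. For $k<N$, let $\Sigma_k$ be the $30R_k^6$-neighborhood of the
lines of the grid of size $R_{k+1}$. By averaging, we fix $z$ such that
\begin{equation}\label{eq:frames}
\cF(\Sigma_k)\le CN\frac{R_k^6}{R_{k+1}}\,Y\qquad\text{for all }k<N .
\end{equation}
Let $\Omega'$ be the union of the squares of size $R_N$ which lie in
$\Omega/\epsi$, at distance more than $2R_N$ from its boundary. Let
$\mathcal Q_k$ be the family of the squares of size $R_k$ in $\Omega'$, and set
\begin{gather*}
\xi_Q=\frac{\int_Q\sigma}{\int_Qc},\qquad\bar\xi_Q=\fint_Q\xi_0,\\
A_k=\sum_{Q\in\mathcal Q_k}\int_Qc|\nabla u-\xi_Q|^2,\qquad
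T_k=\sum_{Q\in\mathcal Q_k}|D\psi(Q)| .
\end{gather*}
Since $\xi_Q$ is the mean of $\nabla u$ with respect to $c\d x$, estimate
\eqref{eq:besov} gives, for every $k$,
\begin{equation}\label{eq:var}
\sum_{Q\in\mathcal Q_k}\int_Q|\xi_0-\bar\xi_Q|^2\preceq0,\qquad
A_k+\sum_{Q\in\mathcal Q_k}|Q|\,|\xi_Q-\bar\xi_Q|^2\preceq CY .
\end{equation}
The sequence $A_k$ is nondecreasing, $T_k$ is nonincreasing, and $T_0\le CY$.
Hence, there is $k<N$ with
\begin{equation}\label{eq:pigeon}
(A_{k+1}-A_k)+(T_k-T_{k+1})\preceq CY/N .
\end{equation}
From now on, $w=R_k$ and $R=R_{k+1}$. The symbol $Q$ runs over
$\mathcal Q_{k+1}$, and $Q'$ over the squares of $\mathcal Q_k$ contained in $Q$.

{\it Smallness of the defects.} Integrating $\nabla\cdot\sigma=-\epsi f(\epsi\,\cdot)$
in one coordinate direction, we find a field $h_Q$ such that $\sigma-h_Q$ is
divergence free in $Q$ and $\sum_Q\int_Q|h_Q|^2\preceq0$. We use the notation of
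Section~\ref{sec:local} for the stress $\sigma-h_Q$ and for $\xi=\xi_Q$. Write
$D\psi(Q)=|D\psi(Q)|\,n_Q$ with $|n_Q|=1$, and choose the sign of $\nu$ so that
$\nu\cdot n_Q\ge0$. We have
\[
\fint_{Q'}(\sigma-c\,\xi_Q)=(\xi_{Q'}-\xi_Q)\fint_{Q'}c,\qquad
A_{k+1}-A_k=\sum_{Q,Q'}\int_{Q'}c\,|\xi_{Q'}-\xi_Q|^2 .
\]
Every vector $v$ satisfies
\[
(v\cdot\nu)_-\le\big|v-|v|n_Q\big|=\sqrt{2|v|(|v|-v\cdot n_Q)}
\le N^{-1/2}|v|+N^{1/2}(|v|-v\cdot n_Q).
\]
For $v=D\psi(Q')$, the last brackets add up to $T_k-T_{k+1}$. Thus
\eqref{eq:pigeon} yields
\begin{equation}\label{eq:D}
\sum_Q\cD\preceq C\big(N^{-1/2}+R_0^{-1}\big)Y\le\delta_1^4\,Y,
\end{equation}
provided that $N$ and $R_0$ are large. Let
$\cF_Q=\cF+\chi_Q(|\xi_0-\xi_Q|^2+|h_Q|^2)\d x$, so that $\cE\le C\cF_Q$. By
\eqref{eq:frames} and \eqref{eq:var},
\begin{equation}\label{eq:F}
\sum_Q\cF_Q(Q)\preceq CY,\qquad
C_w\sum_Q\cF_Q(\Sigma)\preceq CC_wN\frac HR\,Y\le\delta_1^2\,Y,
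\end{equation}
provided that each $R_{k+1}$ is large with respect to $R_k$. In particular,
$\sum_Q\cR\preceq C_*\delta_1^2Y$.

{\it Construction.} We distinguish three kinds of squares. In all of them,
$\haz\phi=\phi^0$ near $\partial Q$, and $\haz\sigma-\sigma$ is divergence free and
compactly supported in $Q$. Hence, the pieces fit together, $\haz\sigma$ is in
equilibrium, and $\int_Q(\haz\sigma-\sigma)=0$. With $\haz c=c_0+\haz\theta$,
expanding the squares gives
\begin{multline}\label{eq:change}
\int_Q\Big(\frac{|\haz\sigma|^2}{\haz c}+\lambda\haz\theta\Big)
-\int_Q\Big(\frac{|\sigma|^2}{c}+\lambda\theta\Big)\\
\le C\int_Q|\haz\sigma-\haz c\,\xi_Q|^2+(\lambda-|\xi_Q|^2)\int_Q(\haz\theta-\theta).
\end{multline}

{\it Case $1/M\le|\xi_Q|\le M$:} We apply Proposition~\ref{prop} and add $h_Q$ back
to the new stress. The right-hand side of \eqref{eq:change} is at most
$C_*\cR+C\int_Q|h_Q|^2+(\lambda-|\xi_Q|^2)\Delta$. Let $\bar a$ and $\bar\psi$
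denote means on $Q$. By \eqref{eq:H} and \eqref{eq:p3},
\[
\big|\bar a-|\xi_Q|^2\big|\,|\Delta|\le C_*\cF_Q(Q)^{1/2}\cR^{1/2}
\le C_*\big(\delta_1\cF_Q(Q)+\cR/\delta_1\big).
\]
If $\bar a\le\lambda$, the upper bound on $\Delta$ in \eqref{eq:p3} gives
\begin{align*}
(\lambda-\bar a)\Delta&\le\delta_1\int_Q(\lambda-a)\theta
+\delta_1\int_Q(a-\bar a)(\theta-\bar\psi)\\
&\le C\delta_1\cF(Q)+CR\int_Q|\xi_0-\bar\xi_Q|^2 .
\end{align*}
Here we used Young's inequality and
$\int_Q|\theta-\bar\psi|^2\le CR\,\cI(Q)$, which follows from \eqref{eq:psi}. If
$\bar a>\lambda$, the lower bound on $\Delta$ leads to the same estimate. By
\eqref{eq:p1}, \eqref{eq:var}, and \eqref{eq:F}, the total increase of energy on
these squares is $\preceq(\delta/2+C_*\delta_1)Y$.

{\it Case $|\xi_Q|<1/M$:} We remove the material by letting
$\haz\phi=(1-\zeta)\phi^0$. At each point of $Q$, either $a\le\lambda/2$ or
$|\xi_0-\xi_Q|^2\ge\lambda/4$. Hence, $\theta\d x\le C\cF_Q$ on $Q$. Together with
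Lemma~\ref{lem:coer}, this gives
\[
\haz\cI(Q)+\int_Q\haz\theta\le C_w\cF_Q(\Sigma),\qquad
\int_Q|\haz\phi-\phi|\le C_w\cF_Q(Q\cup\Sigma).
\]
Let $\Psi$ be a stream function of $\sigma-h_Q-c_0\xi_Q=\tau+\theta\xi_Q$, and
define $\haz\sigma$ by replacing $\Psi$ with $\Psi+\zeta(\Psi*\omega_L-\Psi)$. As
in Step~1 of the proof of Proposition~\ref{prop},
$\int_{Q_1}|\tau*\omega_L|^2\le C\cD$. Therefore,
\[
\int_Q|\haz\sigma-h_Q-\haz c\,\xi_Q|^2\le C\cD+CM^{-2}\cF_Q(Q)+C_w\cF_Q(\Sigma).
\]
The last term of \eqref{eq:change} is at most $\lambda\int_Q\haz\theta$. By
\eqref{eq:D} and \eqref{eq:F}, the total increase of energy on these squares is
$\preceq C(M^{-2}+\delta_1)Y$.

{\it Case $|\xi_Q|>M$, and the boundary layer:} Let $Z$ be the union of these
squares and of $(\Omega/\epsi)\setminus\Omega'$. For $M\ge2\|\xi_0\|_\infty$,
estimate \eqref{eq:var} gives
\[
|Z|\preceq CM^{-2}Y,\qquad|Z\cap\Sigma_k|\preceq C(H/R)Y .
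\]
On $Z$ we keep the stress and let $\haz\phi=\zeta+(1-\zeta)\phi^0$. Outside
$\Omega'$, the cutoff $\zeta$ passes from $0$ to $1$ between the distances $10H$
and $11H$ from $\Omega'$. The density of $\haz\cI$ is bounded on $Z$. Since
$K1=1$, we have $\haz\theta=1\ge\theta$ on $Z\setminus\Sigma_k$. As
$|\sigma|^2\d x\le C(\cF+\d x)$, the energy on $Z$ increases by at most
$C|Z|+C\cF(\Sigma_k)$.

The three cases and \eqref{eq:p2} prove \eqref{eq:goal}, up to our provisional
reading of $P_0$.

{\it Rounding.} Let $\haz\gamma=0<\haz\alpha$. The design $\haz\phi$ is binary
beyond distance $11H$ from the lines of the grid of size $R$. Let $\Sigma'$ be
their open $12H$-neighborhood. The above estimates give
$\haz\cI(\Sigma')\preceq C_*\delta_1^2Y$. Recall that
$\haz\phi(1-\haz\phi)\le CV(\haz\rho)$. By the coarea formula and Fubini's
theorem, there is $t\in(0,1)$ such that $E=\{\haz\phi>t\}$ satisfies
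\[
\Per(E;\Sigma')+\|\chi_E-\haz\phi\|_{L^1}\preceq C_*\delta_1^2Y .
\]
We replace $\haz\phi$ by $\chi_E$. Density and stiffness change only in
$\Sigma_k$, and by $\preceq C_*\delta_1^2Y$ in $L^1$. The bound on the elastic
energy in $Z$ is unaffected. On the other squares we use
$|\haz\sigma|^2\le2|\haz\sigma-\haz c\,\xi_Q|^2+CM^2$, whose first term has been
estimated above. Hence, \eqref{eq:goal} remains valid.
\end{proof}

If optimal designs form microstructure, the term $C_\delta\epsi$ is negligible
and the weight classifies the methods.

\begin{corollary}[Asymptotic equivalence]\label{cor}
Assume \eqref{eq:H}, and that no set of finite perimeter attains $J_0$. Then
\eqref{eq:main} holds for every $\pi$, and
\[
\lim_{\epsi\to0}\frac{X(\epsi\haz\pi)}{X(\epsi\pi)}=1
\quad\Longleftrightarrow\quad\kappa(\haz\pi)=\kappa(\pi).
\]
If the weights coincide and $\phi_\epsi$ is optimal for $\epsi\pi$, there are
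designs $\haz\phi_\epsi$ with $\|\haz\phi_\epsi-\phi_\epsi\|_{L^1(\Omega)}\to0$
and $G_{\epsi\haz\pi}(\haz\phi_\epsi)-J_0=(1+o(1))X(\epsi\haz\pi)$.
\end{corollary}

\begin{proof}
We have $X_\Per(t)/t\to\infty$ as $t\to0$. Otherwise, a sequence of optimal sets
would have bounded perimeter, and would converge along a subsequence to a set
of finite perimeter attaining $J_0$. By \eqref{eq:k1}, perimeter penalization
with coefficient $\kappa(\pi)$ is a method of weight $\kappa(\pi)$. Applying
Theorem~\ref{thm:transfer} in both directions gives \eqref{eq:main}, and equal
weights imply equivalence.

If two methods with different weights were equivalent, then
$X_\Per(\varrho t)/X_\Per(t)\to1$ for some $\varrho\in(0,1)$. This would give
$X_\Per(\varrho^n)\ge\varrho^{n/8}$ for large $n$, contradicting
Lemma~\ref{lem:u0}. The last assertion follows from Theorem~\ref{thm:transfer}
by letting $\delta\to0$ slowly with $\epsi$.
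\end{proof}

The simplest example is $\Omega=(0,1)^2$, clamped at the bottom and loaded only
by a constant traction $g$ at the top, with $c_0<g/\sqrt\lambda<c_0+1$. Here
$u_0=\sqrt\lambda\,x_2$. By \eqref{eq:id} and equilibrium, the only minimizer of
$J$ is the constant $g/\sqrt\lambda-c_0\in(0,1)$, so that the corollary applies.

\section{Three-dimensional elasticity}\label{sec:3d}

Let now $\Omega\subset\Rz^3$ and $u:\Omega\to\Rz^3$. In the definition of $\cC$, we
replace $|\nabla u|^2$ by $\mathbb Ae(u):e(u)$, where $e(u)$ is the symmetrized
gradient and $\mathbb A$ is a positive definite isotropic tensor with Poisson
ratio $\nu_{\rm P}$. Definitions \eqref{eq:J0} and \eqref{eq:X} are unchanged. Grey
material may now be stiffer than any composite of the same density. We exclude
this by the condition of Bends{\o}e and Sigmund \cite{BS},
\begin{equation}\label{eq:BS}
q\ge\max\Big\{\frac{3(1-\nu_{\rm P})}{2(1-2\nu_{\rm P})},\
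\frac{15(1-\nu_{\rm P})}{7-5\nu_{\rm P}}\Big\},
\end{equation}
which holds, for example, for $q=3$ and $\nu_{\rm P}=1/4$. No regularity of the
relaxed problem is needed.

\begin{theorem}[Comparison in elasticity]\label{thm:3d}
Assume \eqref{eq:BS}, and that $\alpha<1$ or $\Gamma_{\rm D}=\partial\Omega$. For
every $\haz\pi$ there is a constant $C$ such that
\[
X(\epsi\haz\pi)\le C\big(|X(\epsi\pi)|+\epsi\big)\qquad\forall\epsi\in(0,1).
\]
\end{theorem}

Up to $O(\epsi)$, the F method and all blends with $\alpha<1$ thus have the same
scaling law, for every load. On a fully clamped body, they share it with the PF
method and with perimeter penalization.

We use two classical facts. For two well-ordered isotropic phases, the upper
Hashin--Shtrikman bounds on the bulk and shear moduli are attained by one
isotropic composite \cite{FM}. Moreover, every measurable field of composites is
the homogenized limit of a sequence of sets, along which volume and compliance
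converge \cite[Chapters 1 and 2]{Allaire}.

\begin{proof}[Proof of Theorem \ref{thm:3d}]
For $\rho:\Omega\to[0,1]$, let $\cX(\rho)=\cC(\rho^q)+\lambda\int\rho-J_0$, and let
$\sigma$ be the corresponding stress. We claim that, for a suitable constant $M$,
\begin{equation}\label{eq:gap}
\int_\Omega\rho(1-\rho)+\int_{\{|\sigma|>M\}}(1-\rho)|\sigma|^2\le C\,\cX(\rho).
\end{equation}
At volume fraction $v$, the two upper Hashin--Shtrikman moduli are those of
$\mathbb A$, multiplied by $c_0+v/(v+q_i(1-v))$ for $i=1,2$. The numbers $q_i>1$
are strictly decreasing in $c_0$, and for $c_0=0$ they are the two entries in
\eqref{eq:BS}. Hence, $q_*=\max\{q_1,q_2\}<q$. For
$v=q_*\rho^q/(1+(q_*-1)\rho^q)$, the composite is at least as stiff as
$(c_0+\rho^q)\mathbb A$. It follows that $\cX(\rho)\ge\lambda\int(\rho-v)$. Since
$1-\rho^q\ge q\rho^{q-1}(1-\rho)$, we have
\[
\rho-v=\rho\,\frac{1-\rho^q-q_*\rho^{q-1}(1-\rho)}{1+(q_*-1)\rho^q}
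\ge\Big(\frac1{q_*}-\frac1q\Big)\rho(1-\rho^q).
\]
This bounds the first term in \eqref{eq:gap}. Next, raise $\rho$ to $1$ on
$\{|\sigma|>M\}$ and keep the stress. For large $M$, this lowers $\cX$ by a fixed
multiple of the second term. As $\cX\ge0$, the claim is proved.

We may assume that $\epsi$ is small. Let $\phi$ be a design for $\epsi\pi$, and let
$Y=\cX(\rho)+\alpha P_{\epsi\gamma}(\phi)+\epsi$. By \eqref{eq:gap},
$\cI(\Omega)\le CY$. Consider a grid of cubes of side $l\epsi$, with $l$ large and
fixed, and let $t\in(0,1/2)$. Mark the cubes which lie within distance
$20l\epsi$ of $\partial\Omega$, and those on which the mean of $\phi$ is at least
$t$. Rescaling \eqref{eq:poin} gives
\[
\int_{\rm marked}(1-\phi)+\int_{\rm unmarked}\phi\le C_tY .
\]
It also shows that at most $C_tY\epsi^{-3}$ faces separate a marked cube from an
unmarked one. Let $\haz\phi=1$ on the marked cubes and on two layers of their
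neighbors, and $\haz\phi=0$ beyond the third layer. In the third layer, we
interpolate with slope $C/\epsi$ if $\haz\gamma>0$, and we set $\haz\phi=0$
otherwise. Then
\[
\|\haz\phi-\phi\|_{L^1}+\haz\alpha P_{\epsi\haz\gamma}(\haz\phi)\le C_tY .
\]
If $\haz\rho(x)<1$, the ball $B_{l\epsi}(x)$ meets only unmarked cubes. The mean
of $\phi$ on it is then at most $Ct$, with $C$ independent of $t$. In view of the
volume estimate in \eqref{eq:split}, it remains to prove that
$\cX(\haz\rho)\le C_tY$ for a small fixed $t$.

{\it Case $\alpha<1$:} For small $t$, on $\{\haz\rho<1\}$ we have $K\phi\le1/2$ and
hence $1-\rho\ge\beta/2$. Using $\sigma$ as a test stress, we obtain from
\eqref{eq:gap} that
\[
\cC(\haz\theta)-\cC(\theta)\le C\int_{\{\haz\rho<1\}}\rho|\sigma|^2
\le C\int_\Omega\rho(1-\rho)|\sigma|^2\le CY .
\]

{\it Case $\alpha=1$ and $\Gamma_{\rm D}=\partial\Omega$:} As $\Omega$ is
Lipschitz, there is a smooth, compactly supported, outward field $\mathsf v$ such
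that the diffeomorphisms $\Phi_z(x)=x+\epsi(\mathsf v(x)+z)$, for $|z|\le1$, map
the complement of $\Omega$ into itself. Let
$\bar\theta=\fint_{B_1}\theta\circ\Phi_z^{-1}\d z$, and let $\bar u$ be the
corresponding displacement, extended by zero. Testing $\cC(\theta)$ with
$\bar u\circ\Phi_z\in U$ and averaging in $z$ gives
$\cC(\bar\theta)\le\cC(\theta)+C\epsi$, since $\bar u$ is bounded in $H^1$. For
$l>\|\mathsf v\|_\infty+1$, the value $\bar\theta(x)$ is at most $C$ times the mean
of $\phi$ on $B_{l\epsi}(x)$. Hence, on $\{\haz\rho<1\}$ we have $\bar\theta\le Ct$,
and the integral of $\bar\theta$ over this set is at most $C_tY$. We now test
$\cC(\bar\theta)$ with the displacement of $\haz\theta$, whose stress we denote by
$\haz\sigma$. Using $\bar\theta-\haz\theta\le q\,\bar\theta(1-\haz\rho)$ and
\eqref{eq:gap}, we get
\[
\cC(\haz\theta)-\cC(\bar\theta)\le C\int_\Omega\bar\theta(1-\haz\rho)|\haz\sigma|^2
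\le C_tY+Ct\,\cX(\haz\rho).
\]
Thus $\cX(\haz\rho)\le C_tY+Ct\,\cX(\haz\rho)$, and the last term can be absorbed
for small $t$.
\end{proof}

\end{document}
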